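\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}

\begin{document}

\title{\LARGE {\bf Collision-Free Traffic of Positive Density on Spheres of Dimension at Least Three and in Euclidean Space}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many objects with approximately prescribed velocities can move along geodesics, at constant speeds, and stay a small distance $\delta$ apart forever. We first treat great circles on the sphere $S^n$, $n\ge3$. If they differ pairwise by a large enough multiple of $\sqrt\delta$, then moving them by $O(\sqrt\delta)$ on average makes every two miss each other by $\delta$. Both orders are optimal. We then show that a fleet on $S^n$ with bounded speeds, whose density in the space of states is at most a small constant times $\delta^{-n}$, becomes collision-free after a change of initial conditions that vanishes with $\delta$. In $\R^n$, $n\ge2$, the same construction gives a stationary gas of hard spheres, with a small positive volume fraction and exactly Maxwellian velocities, in which no collision ever occurs. On $S^2$, where the construction does not apply, we show that the largest number of different speeds in a collision-free fleet is $\delta^{-1+o(1)}$.
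\end{abstract}

\section{INTRODUCTION}

Collision cones \cite{cone} and velocity obstacles \cite{vo} describe the velocities with which one object will strike another. Chakravarthy and Ghose \cite{source} determined these cones, along with the speed ratios that cause collision, for two objects on great circles of $S^2$. The purpose of such conditions is to find safe velocities, and this becomes difficult in a large fleet. In a region of unit size in dimension $n$, and over a unit time, an object of diameter $\delta$ rules out a fraction of about $\delta^{n-1}$ of the velocities of another. Adding up the cones thus guarantees safety for about $\delta^{-(n-1)}$ objects, while there is room for about $\delta^{-n}$. We ask whether that many objects can travel in all directions without ever having to maneuver.

Several dense collision-free arrangements are known. In \cite{bsw}, the points of the planar integer lattice receive bounded, pairwise different velocities that keep them uniformly apart. Packings of nonparallel infinite cylinders with positive density are constructed in \cite{kup,il,eli}. The distribution of velocities or directions is not prescribed in these results. Satellite constellations without conjunctions are designed in \cite{arnas}, and packings of subspaces are computed numerically in \cite{dhst}. On $S^n$ with $n$ odd, the Hopf fibration supplies about $\delta^{-(n-1)}$ great circles at mutual distance $\delta$, but it offers only one line of travel at each point. For even $n$, no fibration by great circles exists.

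In this paper, we answer the question affirmatively on $S^n$ for $n\ge3$ and in $\R^n$ for $n\ge2$. Theorem 1 separates any sufficiently distinct great circles of $S^n$, with the optimal order of mean displacement. Theorem 2 accommodates any fleet on $S^n$ with bounded speeds that obeys a density bound of the optimal order. Theorem 3 realizes, in $\R^n$ and at a positive volume fraction, every velocity density that is $O((1+|v|)^{-2n})$, and in particular the Maxwellian. Theorem 4 returns to $S^2$ and finds the exponent of the number of speeds that can coexist there.

Our main tool is a lattice of matrices whose nonzero members have determinants bounded away from zero. Such lattices come from division algebras and are the basis of many space-time codes \cite{elia,vl}. Deleting columns from such a code already gives the right number of great circles within one coordinate chart. To reach all great circles, and unbounded velocities, we work with the projective line over the algebra and place it at random. A random lattice was used to build an invariant family of lines by Kallenberg \cite{kal}, and our mean value computation follows Veech \cite{veech}.

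\section{MISS DISTANCE IN EUCLIDEAN SPACE}

Consider two objects with constant velocities, and let $\Delta x$ and $\Delta v$ be their initial relative position and their relative velocity. On a plane, point objects can collide only if $\Delta v$ has no component normal to the line of sight \cite{source}, that is, if $\det(\Delta x,\Delta v)=0$. A determinant also bounds the miss distance in higher dimensions, once we supply additional columns.

\medskip\noindent{\bf Lemma 1:} Let $\Delta x,\Delta v\in\R^n$, and let $w_3,\dots,w_n\in\R^n$ have length at most $1$. Then, for all $t$,
\begin{equation}
|\Delta x+t\Delta v|\,|\Delta v|\ \ge\ |\det(\Delta x,\Delta v,w_3,\dots,w_n)|.
\end{equation}

\noindent{\bf Proof:} Add $t$ times the second column to the first and use Hadamard's inequality. $\blacksquare$

\medskip
We will therefore look for a large family of trajectories in which all such determinants are kept away from zero for an arithmetic reason.

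\section{PRELIMINARIES}

We write $|\cdot|$ for the Euclidean norm of a vector or multivector, and $\|\cdot\|$ for the operator norm. Distances on the unit sphere $S^n\subset\R^{n+1}$ are measured along chords, so our lower bounds hold for arcs as well. The letters $c,C$ denote positive constants that depend only on the dimension. Unless numbered, they may change from line to line.

Fix $m\ge2$. We use three classical facts.

\medskip\noindent(F1) There is a division algebra $D$ with center $\mathbb Q$ such that $D\otimes\R\cong M_m(\R)$. Fix this identification and an order $\Lambda\subset D$. Then $\Lambda$ is a subring and a full lattice in $M_m(\R)$, and every nonzero element of $D$ is an invertible matrix with inverse in $D$. The determinant of a $2\times2$ block matrix with blocks in $\Lambda$ is its reduced norm, and is an integer \cite{reiner}.

\medskip\noindent(F2) Let $G=SL_{2m}(\R)$ and $\Gamma=G\cap M_2(\Lambda)$. Then $G/\Gamma$ carries a $G$-invariant probability measure \cite{bhc}.

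\medskip\noindent(F3) Every closed noncompact subgroup of $G$ acts ergodically on $G/\Gamma$ \cite{moore}.

\medskip
For $m=2$, one may take $\Lambda$ to consist of the matrices
\[
\begin{pmatrix}a_1+a_2\sqrt2& a_3+a_4\sqrt2\\ 3(a_3-a_4\sqrt2)&a_1-a_2\sqrt2\end{pmatrix},\qquad a_i\in\mathbb Z .
\]
The determinant $a_1^2-2a_2^2-3(a_3^2-2a_4^2)$ vanishes only at zero, by descent modulo $3$.

\section{A FAMILY OF TRANSVERSE SUBSPACES}

Let $\LL_0$ be the lattice of $2m\times m$ matrices $Z=\binom PQ$ with $P,Q\in\Lambda$, and let $\LL=g\LL_0$ with $g\in G$. The covolume of $\LL$ does not depend on $g$, and $\LL$ is closed under right multiplication by $\Lambda$. By (F1), every nonzero $Z\in\LL$ has rank $m$. We call its column space $W\subset\R^{2m}$ an \emph{$\LL$-subspace}, and write $[Z]$ for the exterior product of its columns.

\subsection{Angles between the subspaces}

An $\LL_0$-subspace is either $0\oplus\R^m$ or the graph of an element $QP^{-1}$ of $D$. Nonzero differences in $D$ are invertible, so distinct $\LL$-subspaces meet only at the origin. Hence, if nonzero $Z,Z'\in\LL$ have different column spaces, then $\det(Z\;Z')$ is a nonzero integer.

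Fix $Z'$ and let $Z$ range over the elements with another column space $W$. The multivectors $[Z]$ are proportional to one another, and $|[Z]|$ is a fixed multiple of the positive integer $|\det(Z\;Z')|$. So there is a shortest one, unique up to sign, which we denote by $\xi_W$. We call $h(W)=|\xi_W|$ the \emph{height} of $W$. For $A\in G$, the $A\LL$-subspace $AW$ has $\xi_{AW}=\pm A\xi_W$.

When $W$ is the graph of a matrix $X\in M_m(\R)$, we define $q>0$ by
\[
\xi_W=\pm q\left[\binom IX\right],
\]
and call $(q,X)$ the \emph{coordinates} of $W$. Note that $q\le|\det P|$ for every $\binom PQ\in\LL$ with column space $W$. We can now state the following.

\medskip\noindent{\bf Lemma 2:} Distinct $\LL$-subspaces $W,W'$ satisfy
\begin{equation}
1\le|\xi_W\wedge\xi_{W'}|\le h(W)h(W'). \label{wedge}
\end{equation}
Any unit vectors $u\in W$ and $u'\in W'$ satisfy
\begin{equation}
|u-u'|\ge \frac1{h(W)h(W')}. \label{angle}
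\end{equation}
If $W,W'$ have coordinates $(q,X),(q',X')$, then
\begin{equation}
qq'\,|\det(X-X')|\ge1. \label{det}
\end{equation}

\noindent{\bf Proof:} The quantity $|\xi_W\wedge\xi_{W'}|$ is a positive integer, and in coordinates it is the left side of (\ref{det}). It also equals $h(W)h(W')$ times the absolute determinant formed from orthonormal bases of $W$ and $W'$. Hadamard's inequality gives (\ref{wedge}). For (\ref{angle}), choose bases containing $u$ and $u'$, and first replace the column $u$ by $u-u'$. $\blacksquare$

\subsection{Mean number of subspaces}

The lattice $g\LL_0$ depends only on the coset $g\Gamma$. By a \emph{random} $\LL$ we mean one drawn from the probability measure in (F2). Then $A\LL$ has the same law as $\LL$ for each $A\in G$.

\medskip\noindent{\bf Lemma 3:} For a random $\LL$, the following hold.

(a) There is a constant $0<\kappa<\infty$ such that the expected number of $\LL$-subspaces with coordinates in a Borel set $B$ is $\kappa\int_B d(q^{2m})\,dX$.

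(b) The probability that some $\LL$-subspace has height less than $\varepsilon$ is at most $\varepsilon^{2m}$.

\medskip\noindent{\bf Proof:} Let $\mathcal C$ be the space of nonzero decomposable $m$-vectors modulo sign, and let $\mu(B)$ be the expected number of $W$ with $\xi_W\in B$. The measure $\mu$ is nonzero and $G$-invariant. By (\ref{wedge}), at most one subspace has height less than $1$, so $\mu\{|\xi|<1\}\le1$. Since $G$ is transitive on $\mathcal C$, it follows that $\mu$ is locally finite and is positive on nonempty open sets.

The matrix $\left(\begin{smallmatrix}I&0\\Y&I\end{smallmatrix}\right)$ sends $(q,X)$ to $(q,X+Y)$. Hence $\mu=\nu(dq)\,dX$ in the coordinate chart, for some nonzero locally finite $\nu$. The matrix $\mathrm{diag}(sI,s^{-1}I)$ sends $(q,X)$ to $(s^mq,s^{-2}X)$. Hence $\nu(tB)=t^{2m}\nu(B)$ for all $t>0$. So $q^{-2m}\nu(dq)$ is a multiple of $dq/q$, which proves (a).

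By (a), dilation by $t$ multiplies $\mu$ by $t^{2m}$ in the chart. The same holds in its $G$-translates, finitely many of which cover $\mathcal C$. Therefore $\mu\{|\xi|<\varepsilon\}\le\varepsilon^{2m}$, which proves (b). $\blacksquare$

\subsection{Number of subspaces of a given lattice}

We next show that a lattice has many subspaces, provided none of them has a very small height.

\medskip\noindent{\bf Lemma 4:} There are constants $c_1,C_1$ with the following property. Let $H>0$, and suppose that every $\LL$-subspace has height at least $C_1/H$. Then at least $c_1H^{2m}$ of the $\LL$-subspaces have coordinates with $q\le H$ and $\|X\|\le1$.

\medskip\noindent{\bf Proof:} Put $d=m^2$, $\lambda=(C_1/H)^{1/m}$ and $R=H^{1/m}/2$, so that $R\lambda=C_1^{1/m}/2$. Since $\|Z\|^m\ge|[Z]|$, every nonzero $Z\in\LL$ has $\|Z\|\ge\lambda$. We will choose a small $\tau\le1/2$ and then a large $C_1$. The constants $c,C$ below depend on neither.

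We first bound the covering radius of $\LL$. Let $Z_1$ be a shortest nonzero element, and let $Z_2$ be a shortest nonzero element with a different column space. As $U$ ranges over a fixed basis of $\Lambda$, the elements $Z_1U$ and $Z_2U$ of $\LL$ are linearly independent, because $(Z_1\;Z_2)$ is invertible. So all $2d$ successive minima of $\LL$ are at most $C\|Z_2\|$. The first $d$ minima are at least $\lambda$. The last $d$ are at least $\|Z_2\|$, because all shorter elements lie in the $d$-dimensional space $Z_1M_m(\R)$. Minkowski's second theorem gives $\lambda\|Z_2\|\le C$. Thus the covering radius is at most $C/\lambda$.

Now consider the box
\[
B=\left\{\binom PQ:\ \|P-RI\|\le\tau R,\ \|Q\|\le R/2\right\}.
\]
For large $C_1$, the covering radius is at most $\tau R/2$. Fundamental cells around the lattice points of $B$ then cover the concentric box of half the size, so that
\begin{equation}
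\#(B\cap\LL)\ge c\,\tau^dR^{2d}. \label{total}
\end{equation}
Each of these points gives a subspace with $\|X\|=\|QP^{-1}\|\le1$ and $q\le|\det P|\le(2R)^m=H$.

It remains to bound the number of points that share their subspace with another point of $B\cap\LL$. Let $s(W)\ge\lambda$ be the least norm of an element of $\LL$ with column space $W$. Two points of $B\cap\LL$ with the same subspace $W$ differ by $\binom{\Delta P}{X\Delta P}$, so
\[
s(W)\le\sqrt2\,\|\Delta P\|\le3\tau R .
\]
Comparing volumes in the $P$ variable, such a $W$ accounts for at most $C(\tau R/s(W))^d$ points. A subspace with $s(W)\le s$ has $q\le s^m$, so by (\ref{det}) any two of them satisfy $\|X-X'\|\ge s^{-2}$. At most $C(1+s^{2d})$ of them can therefore have $\|X\|\le1$. Summing over $s=2^j\lambda\le6\tau R$, $j\ge1$, we find that the number of points which share a subspace is at most
\[
C\sum_s\Big(\frac{\tau R}s\Big)^d(1+s^{2d})\le C\tau^dR^{2d}\big((R\lambda)^{-d}+\tau^d\big).
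\]
For small $\tau$ and large $C_1$, this is at most half the right side of (\ref{total}). The remaining points give distinct subspaces, and $R^{2d}$ is a constant multiple of $H^{2m}$. $\blacksquare$

\section{SEPARATED ROUTES ON A SPHERICAL MANIFOLD}

Let $n\ge3$ and $m=n-1$. A \emph{route} is a great circle of $S^n$, which we identify with the plane $\ell\subset\R^{n+1}$ that it spans. We compare routes in two ways. Their \emph{clearance} is the least distance from a point of one circle to a point of the other. Their \emph{deviation} $\rho(\ell,\ell')$ is the sine of the largest principal angle between the planes. Thus two crossing routes have zero clearance, although their deviation may be large.

The deviation is a metric. The space of routes is homogeneous of dimension $2m$, so a ball of radius $r\le1$ has volume comparable to $r^{2m}$. Each point of the circle $\ell$ is within $\sqrt2\rho(\ell,\ell')$ of the circle $\ell'$.

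Since $m+2\le2m$, we may regard $E=\R^{n+1}$ as a subspace of $\R^{2m}$. Define the \emph{network}
\begin{equation}
\NN=\{W\cap E:\ W\text{ an $\LL$-subspace},\ h(W)\le\delta^{-1/2},\ \dim(W\cap E)=2\}.
\end{equation}
By (\ref{angle}), distinct subspaces $W$ give routes of $\NN$ with clearance at least $\delta$.

We now look for routes of $\NN$ near a given route $\ell$. Choose $k\in SO(2m)$ which carries $\ell$, $E^\perp$ and $E\cap\ell^\perp$ to the spans of the first $2$, the next $m-2$ and the last $m$ coordinate vectors, respectively. For $0<r\le1$, define
\[
J=\mathrm{diag}(r,r,1,\dots,1)\in M_m(\R),\qquad A=r^{-1/m}\begin{pmatrix}J&0\\0&I\end{pmatrix}k\in G .
\]
Suppose that $AW$ has coordinates $(q,X)$ with $\|X\|\le1$. Then
\[
k\xi_W=\pm qr\left[\binom{J^{-1}}X\right]=\pm\frac qr\left[\binom I{XJ}\right].
\]
So $W\cap E$ is the graph of a linear map from $\ell$ to $E\cap\ell^\perp$ of norm at most $r$. In particular it is a plane, and
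\begin{equation}
\rho(W\cap E,\ell)\le r,\qquad h(W)\le2^{m/2}q/r. \label{near}
\end{equation}
Put $c_2=2^{-m^2}c_1$ and $C_2=2^{m/2}C_1$. We call $r$ \emph{good} for $\ell$ if at least $c_2(r^2/\delta)^m$ routes of $\NN$ lie within deviation $r$ of $\ell$.

\medskip\noindent{\bf Lemma 5:} Let $\LL$ be random.

(a) For each $\ell$ and $0<r\le1$, the probability that $r$ is not good for $\ell$ is at most $(C_2\sqrt\delta/r)^{2m}$.

(b) Let $r_*=(2C_2)^{1/2}\delta^{1/4}$. On an event $\Omega$ of probability at least $15/16$, every $r\in[r_*,1]$ is good for every $\ell$.

\medskip\noindent{\bf Proof:} Apply Lemma 4 to $A\LL$ with $H=2^{-m/2}r/\sqrt\delta$. By (\ref{near}), $r$ is good for $\ell$ whenever all $A\LL$-subspaces have height at least $C_1/H=C_2\sqrt\delta/r$. Since $A\LL$ has the law of $\LL$, Lemma 3(b) gives (a).

Let $\Omega$ be the event that all $\LL$-subspaces have height at least $1/2$. Its probability is at least $1-2^{-2m}\ge15/16$. The product of the $m$ smallest singular values of $A$ is $r$. On $\Omega$, all $A\LL$-subspaces thus have height at least $r/2$, and $r/2\ge C_2\sqrt\delta/r$ for $r\ge r_*$. $\blacksquare$

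\medskip
This leads to our first theorem.

\medskip\noindent{\bf Theorem 1:} For each $n\ge3$ there are positive constants $K,C,\delta_0$ such that the following holds for $0<\delta<\delta_0$. Let $\ell_1,\dots,\ell_N$ be any routes on $S^n$ with pairwise deviations at least $K\sqrt\delta$. Then there are routes $\ell_1',\dots,\ell_N'$ with pairwise clearances at least $\delta$ such that
\begin{equation}
\frac1N\sum_{i=1}^N\rho(\ell_i,\ell_i')\le C\sqrt\delta,\qquad \max_i\rho(\ell_i,\ell_i')\le C\delta^{1/4}.
\end{equation}
Neither the spacing $K\sqrt\delta$ nor the mean bound $C\sqrt\delta$ can be replaced by $o(\sqrt\delta)$.

\medskip\noindent{\bf Proof:} For $K\sqrt\delta\le r\le1$, a ball of radius $2r$ contains at most $C(r/(K\sqrt\delta))^{2m}$ of the $\ell_i$. Choose $K\ge C_2$ so large that this is at most $c_2(r^2/\delta)^m$.

Let $b_j=2^jK\sqrt\delta$, $j\ge0$, and take $\delta_0$ so small that $b_0\le r_*\le1/2$. On $\Omega$, let $r_i$ be the least $b_j$ that is good for $\ell_i$. By Lemma 5(b), $r_i\le2r_*$. By Lemma 5(a),
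\[
\mathbb E[r_i\mathbf 1_\Omega]\le b_0+\sum_{j\ge0}b_{j+1}2^{-2mj}\le C\sqrt\delta .
\]
We can therefore fix a lattice in $\Omega$ for which the mean of the $r_i$ is at most $C\sqrt\delta$.

Take the indices in order of nondecreasing $r_i$, and let $\ell_i'$ be any unused route of $\NN$ within $r_i$ of $\ell_i$. If such a route was taken by an earlier index $j$, then $\rho(\ell_i,\ell_j)\le r_i+r_j\le2r_i$. By the choice of $K$, there are fewer than $c_2(r_i^2/\delta)^m$ such indices $j\ne i$. Since $r_i$ is good, an unused route is available. This proves both bounds.

We turn to optimality. Around routes with clearance $\delta$, the open tubes of radius $\delta/2$ are disjoint and have volume at least $c\delta^m$ each. Hence $N\le C\delta^{-m}$. A maximal family with pairwise deviations at least $s$ has at least $cs^{-2m}$ members, so the spacing must be at least $c\sqrt\delta$.

Finally, take a maximal $K\sqrt\delta$-separated family among the routes through one point $p$. The routes through $p$ form a projective space of dimension $m$, so $N\ge c\delta^{-m/2}$. Suppose that they acquire clearance $\delta$ with mean deviation $\bar\rho$, and put $t=3\bar\rho+\delta$. We may assume $t\le1$. At least $N/2$ of the new routes pass within $3\bar\rho$ of $p$, and the tube of each occupies volume at least $ct\delta^m$ within distance $2t$ of $p$. Hence $N\le C(t/\delta)^m$, which gives $\bar\rho\ge c\sqrt\delta$ for small $\delta$. $\blacksquare$

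\medskip\noindent{\bf Example 1:} Take $n=3$, and write the points of $S^3$ as $(y,z)\in\R^3\times\R$. The map $(y,z)\mapsto y/(|y|+z/2)$ is bi-Lipschitz from the band $|z|\le|y|$ onto the shell between radii $2/3$ and $2$. A route in the band has the form $z=e\cdot y$, with $y$ and $e$ in a plane of $\R^3$. Its image has radius $1/(1+\frac12e\cdot y/|y|)$, and so is a Kepler ellipse with semi-latus rectum $1$ and eccentricity $|e|/2$. Lemma 5(b) thus gives at least $c\delta^{-2}$ Kepler orbits, pairwise at least $c\delta$ apart. They approximate within $C\delta^{1/4}$ every orbit with semi-latus rectum $1$ and eccentricity at most $1/3$, in any orbital plane.

\section{COLLISION-FREE TRAFFIC ON A SPHERICAL MANIFOLD}

We now place objects on the routes. The \emph{state} of an object is $(x,u,v)$, where $x\in S^n$ is its initial position, $u\perp x$ is its unit heading, and $v\in[0,1]$ is its speed. At time $t$, it is at $x\cos vt+u\sin vt$. An \emph{$(r,\sigma)$-box} consists of the states with
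\[
|x-x_0|\le r,\qquad|u-u_0|\le r,\qquad|v-v_0|\le\sigma
\]
for some state $(x_0,u_0,v_0)$. For $r,\sigma\le1$, its volume is comparable to $r^{2n-1}\sigma$.

The direction of travel on a route is described by the unit bivector $\omega=x\wedge u$. The heading is the contraction of $\omega$ with $x$, so it is a Lipschitz function of $(x,\omega)$. If one route is oriented, another at deviation $\rho$ can be oriented so that $\langle\omega,\omega'\rangle\ge1-\rho^2$, and hence $|\omega-\omega'|\le\sqrt2\rho$.

\medskip\noindent{\bf Theorem 2:} For each $n\ge3$ there are positive constants $c_3,K,C,\delta_0$ such that the following holds for $0<\delta<\delta_0$. Let $K\delta^{1/4}\le r\le1$ and $\delta\le\sigma\le1$. Consider a fleet on $S^n$ which has at most
\begin{equation}
c_3\,r^{2n-1}\sigma\,\delta^{-n} \label{load}
\end{equation}
objects in each $(r,\sigma)$-box. Then one can change every initial position and heading by at most $Cr$, and every speed by at most $\sigma$, so that all objects stay at least $\delta$ apart for all time. In particular, the largest collision-free fleet on $S^n$ has order $\delta^{-n}$.

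\medskip\noindent{\bf Proof:} Fix a lattice in $\Omega$, and take $K$ so large that $r/3\ge r_*$. Choose a maximal $r$-separated set of reference routes, and divide $[0,1]$ into $\lceil1/\sigma\rceil$ equal intervals. Sort the objects into groups according to a reference route within deviation $r$, the nearer orientation of that route, and the interval containing the speed. Each reference route has at most $4/\sigma$ groups.

The balls of radius $r/3$ about the reference routes are disjoint. By Lemma 5(b), we can reserve for each group
\[
L=\Big\lfloor\frac\sigma4\,c_2\Big(\frac{r^2}{9\delta}\Big)^m\Big\rfloor
\]
routes of $\NN$ from the corresponding ball. Since $m\ge2$, we have $\sigma(r^2/\delta)^m\ge K^{2m}\delta^{1-m/2}\ge K^{2m}$. For large $K$, it follows that $L\ge c\sigma(r^2/\delta)^m$.

On each reserved route, place $\lfloor\pi/\delta\rfloor$ equally spaced slots. Let them move with the orientation of the group, at the speed in the middle of its interval. For small $\delta$, consecutive slots are separated by an arc of length between $2\delta$ and $3\delta$. Thus slots on one route stay at least $\delta$ apart, and so do slots on different routes.

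Consider an object with state $(x,u,v)$. Each route of its group has deviation at most $4r/3$ from its own, and so passes within $2r$ of $x$. At $t=0$, the group therefore has at least
\begin{equation}
\frac{Lr}{2\delta}\ge c\,r^{2n-1}\sigma\,\delta^{-n} \label{supply}
\end{equation}
slots within $3r$ of $x$. Their headings are within $Cr$ of $u$, and their speeds are within $\sigma$ of $v$.

Give each object in turn an unused slot of this kind. Any competitor for these slots is in the same group and starts within $6r$ of $x$. Its heading is then within $Cr$ of $u$, and its speed is within $\sigma$ of $v$. The competitors thus lie in a bounded number of $(r,\sigma)$-boxes. For small $c_3$, they are fewer than the slots counted in (\ref{supply}), so the assignment succeeds.

Evenly spread fleets of $c\delta^{-n}$ objects satisfy (\ref{load}). Conversely, at most $C\delta^{-n}$ points of $S^n$ can be $\delta$ apart even at one instant. $\blacksquare$

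\medskip\noindent{\bf Example 2:} The sphere $S^4$ has no continuous field of headings. The Hopf flow on its equator carries about $\delta^{-3}$ objects. Theorem 2 provides for $c\delta^{-4}$ objects, spread over all positions, headings and speeds in $[0,1]$. Each receives its requested position and heading to within $C\delta^{1/4}$, and its requested speed to within $\delta$.

\section{COLLISION-FREE TRAFFIC IN EUCLIDEAN SPACE}

In $\R^n$, $n\ge2$, we can prescribe the distribution of velocities exactly, and allow it to have unbounded support. We now take $m=n$. For an $\LL$-subspace with coordinates $(q,X)$, write the columns of $X$ as
\begin{equation}
X=(x/\delta,\ v,\ w_3,\dots,w_n), \label{cols}
\end{equation}
and associate with it the trajectory $x+tv$. By Lemma 1, faster objects need larger determinants. By (\ref{det}), we can provide these by admitting a fast object only when its $q$ is small.

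\medskip\noindent{\bf Theorem 3:} For each $n\ge2$ there is $c_4>0$ with the following property. Let $\delta>0$, and let $f$ be a Borel function on $\R^n$ with
\begin{equation}
0\le f(v)\le c_4\,\delta^{-n}(1+|v|)^{-2n}. \label{tail}
\end{equation}
Then there is a random countable set of trajectories $x+tv$ such that:

(a) any two of them stay more than $\delta$ apart for all $t\in\R$;

(b) the expected number with $(x,v)$ in a Borel set $B$ is $\int_Bf(v)\,dx\,dv$;

(c) the law of the set is invariant under translations in space and in time, and also under rotations if $f$ is radial;

(d) for each Borel set $V$, the number with $x\in[-L,L]^n$ and $v\in V$, divided by $(2L)^n$, converges almost surely to $\int_Vf$ as $L\to\infty$.

\medskip\noindent{\bf Proof:} Let $b$ be the volume of a ball of radius $1/2$ in $\R^n$, and put $c_4=\kappa b^{n-2}$. For a random $\LL$, keep the trajectories of those subspaces for which, in the notation of (\ref{cols}),
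\[
|w_j|\le\tfrac12\quad(3\le j\le n),\qquad q^{2n}\le\delta^nf(v)/c_4 .
\]
By (\ref{tail}), these have $q\le(1+|v|)^{-1}$. For any two of them, (\ref{det}) and Lemma 1 give
\[
(1+|v|)(1+|v'|)\le|\det(X-X')|\le\delta^{-1}|\Delta x+t\Delta v|\,|\Delta v| .
\]
Since $|\Delta v|<(1+|v|)(1+|v'|)$, this proves (a). In particular, distinct subspaces give distinct trajectories. Integrating over $q$ and the $w_j$ in Lemma 3(a) proves (b).

A translation in space adds a fixed vector to the first column of $X$, and is induced by a matrix $\left(\begin{smallmatrix}I&0\\Y&I\end{smallmatrix}\right)$. A translation in time adds a multiple of the second column to the first. It has the form $X\mapsto XU$ with $\det U=1$, and is induced by $\mathrm{diag}(U^{-1},I)$. A rotation $O$ is induced by $\mathrm{diag}(I,O)$. These matrices lie in $G$ and preserve $q$ and each $|w_j|$. The first two preserve $v$, and the last preserves $|v|$. This proves (c).

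The spatial translations by $\mathbb Z^n$ form a closed noncompact subgroup of $G$, which acts ergodically by (F3). The number of trajectories with $x\in[0,1)^n$ and $v\in V$ has the finite mean $\int_Vf$. The pointwise ergodic theorem for $\mathbb Z^n$ gives (d). $\blacksquare$

\medskip\noindent{\bf Example 3:} The Maxwellian $f(v)=\varrho(2\pi)^{-n/2}e^{-|v|^2/2}$ satisfies (\ref{tail}) whenever $\varrho\delta^n$ is below a constant depending only on $n$. Other temperatures follow by rescaling time. At every sufficiently small volume fraction, hard spheres therefore have a stationary, isotropic and spatially ergodic state with exactly Maxwellian velocities, in which no two spheres ever touch.

\medskip\noindent{\bf Example 4:} Take $m=2$. An $\LL$-subspace with $\xi_W=\pm(p,1)\wedge(e,0)$ defines the line $p+\R e$ in $\R^3$. Keep the lines with $0<|e|<1$. By (\ref{wedge}), any two satisfy $|(p-p')\cdot(e\times e')|\ge1$, so they are skew and at least a unit distance apart. For a random $\LL$, this family is invariant in law under translations and rotations. It has positive mean length per unit volume by Lemma 3, and is ergodic under translations by (F3). We obtain a packing of congruent infinite cylinders, of positive density, whose directions are uniformly distributed.

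\section{SPEED RATIOS ON THE TWO-DIMENSIONAL SPHERE}

Any two great circles of $S^2$ meet, so Theorem 1 has no counterpart there. Safety depends instead on the speed ratios, as in \cite{source}. Consider two objects with positive speeds $v,v'$ which stay $\delta$ apart forever, and let $p$ lie on both circles. Between successive visits of the first object to $p$, the second advances by the angle $2\pi v'/v$. If $v'/v$ were irrational, its positions at these times would be dense in its circle. So $v'/v=a/b$ in lowest terms, and these positions are $b$ equally spaced points. One of them is within $\pi/b$ of $p$. Exchanging the two objects as well, we get
\begin{equation}
\max(a,b)\le\pi/\delta. \label{ratio}
\end{equation}

We use two results from number theory. Among any $N$ distinct positive integers, there are members $a,b$ with $a/\gcd(a,b)\ge N$ \cite{bs}. Also, as $Y\to\infty$, there are $Y^{1-o(1)}$ pairwise disjoint residue classes of integers with distinct moduli at most $Y$ \cite{es}.

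\medskip\noindent{\bf Theorem 4:} Let $F(\delta)$ be the largest number of different positive speeds in a fleet that moves on great circles of $S^2$, at constant speeds, and stays $\delta$ apart for all time. Then, as $\delta\to0$,
\begin{equation}
\delta^{-1+o(1)}\le F(\delta)\le\pi/\delta .
\end{equation}
The lower bound holds even with all speeds within a factor $2$ of each other.

\medskip\noindent{\bf Proof:} All speed ratios are rational, so the speeds are proportional to integers. The upper bound follows from (\ref{ratio}) and \cite{bs}.

For the lower bound, apply \cite{es} with $Y=1/(100\delta)$, and keep the most populous dyadic range of moduli. This gives $\delta^{-1+o(1)}$ disjoint classes $a_i+T_i\mathbb Z$ with distinct $T_i\in(M/2,M]$, for some $M\le Y$. Let object $i$ have the position
\[
(\sin\theta_i\cos\alpha_i,\ \sin\theta_i\sin\alpha_i,\ \cos\theta_i),\qquad\theta_i=\frac{\pi(t-a_i)}{T_i},\quad\alpha_i=\frac{T_i}M .
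\]
Its speed is $\pi/T_i$, and it is at a pole exactly at the times $a_i+T_i\mathbb Z$.

Suppose that objects $i\ne j$ are within $\delta$ of each other at time $t$. Their circles meet at the angle $\gamma=|T_i-T_j|/M\in[1/M,1/2]$. Let $t_i$ be the nearest time at which object $i$ is at a pole, and put $s_i=\pi(t-t_i)/T_i\in[-\pi/2,\pi/2]$. Define $t_j,s_j$ likewise. The distance from object $i$ to the plane of circle $j$ is $|\sin s_i|\sin\gamma\le\delta$, and similarly with $i,j$ exchanged. Hence
\[
|s_i|,\ |s_j|\le\pi\delta/\gamma\le\pi/100 .
\]
The two objects are therefore near the same pole. Projecting onto the horizontal direction of azimuth $(\alpha_i+\alpha_j)/2$ gives $|\sin s_i-\sin s_j|\cos(\gamma/2)\le\delta$, and so $|s_i-s_j|\le2\delta$. It follows that
\[
\pi|t_i-t_j|=|T_is_i-T_js_j|\le M|s_i-s_j|+\gamma M|s_j|\le(2+\pi)M\delta<\pi .
\]
But $t_i$ and $t_j$ are integers in disjoint classes, which is a contradiction. $\blacksquare$

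\section{CONCLUSIONS}

We have shown that objects traveling in all directions at constant speeds can fill a positive fraction of $S^n$, $n\ge3$, or of $\R^n$, $n\ge2$, and never collide. One family of transverse subspaces yields (i) separated routes on the sphere with the optimal order of mean deviation, (ii) fleets of the optimal order $\delta^{-n}$ with approximately prescribed states, and (iii) a Maxwellian hard-sphere gas without collisions. On $S^2$, we have found the exponent of the number of speeds that can coexist. We have not estimated the constants, and we do not know whether the worst-case deviation $\delta^{1/4}$ in Theorem 1 can be reduced to $\sqrt\delta$ in every dimension. The largest number of objects on $S^2$ is not determined here.

\end{document}
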